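# Price Jumps as Audits: Sharp Bounds on Collusion in Production Control with Sticky Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Li and Yu obtained approximate Nash equilibria of a production game with sticky price and random losses from its unique mean field equilibrium. For identical firms with a common positive initial output, we show that their result has no converse once firms may react to the price. Each price jump discloses the output of one unnamed firm. These audits make every nonnegative square-integrable output path a limit of $\varepsilon_n$-Nash equilibria with $\varepsilon_n\to0$. We then determine how far the limiting equilibrium profit can be raised when the market starts at the cartel's steady state and the volatility $\sigma$ is small. Among profiles triggered by a single forbidden jump, the least loss relative to the cartel has exact order $\sigma^{4/3}$. Among all closed-loop profiles, which may observe individual outputs, it is $(1+o(1))rx^2\sigma^2$, where $x$ is the cartel output and $r$ the adjustment cost. The threats we use grow with $n$ and are not required to be credible.

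## 1 Introduction

This paper concerns the production game with sticky price of Jiang, Li and Yu [9]. Each of $n$ firms pays a quadratic cost to steer an output rate that is subject to proportional noise:
$$dX^i_t=(u^i_t-\mu X^i_t)\,dt+\sigma X^i_t\,dW^i_t. \tag{1.1}$$
The price moves gradually towards the level set by demand, as in Fershtman and Kamien [3] and Wang and Huang [17]. The feature added in [9] is that it jumps whenever a firm loses part of its goods:
$$dP_t=\alpha(\beta-\bar X_t-P_t)\,dt+\frac{\alpha\gamma}{n}\sum_{i=1}^nX^i_t\,dN^i_t,\qquad \bar X=\frac1n\sum_{i=1}^nX^i. \tag{1.2}$$
It is proved in [9] that the mean field game has a unique equilibrium, and that this yields $\varepsilon_n$-Nash equilibria with $\varepsilon_n\to0$. We ask how far this can be improved. Do all approximate equilibria approach the mean field equilibrium? If not, how much more can the firms earn?

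The losses enter the mean field equations only through the factor $1-\lambda\gamma$, where $\lambda$ is their intensity. In the finite game they do more, because a price jump multiplied by $n/(\alpha\gamma)$ is the exact output of one firm. The price therefore audits every firm at rate $\lambda$, however large $n$ is, without naming it. For identical firms, we use these audits to sustain any nonnegative output path in the limit (Theorem 4.1).

Enforcement is costly, since a firm must fight its own noise to avoid false alarms. Our main result, Theorem 5.1, measures this cost at the cartel's steady state. Letting first $n\to\infty$ and then $\sigma\to0$, the loss per firm relative to the cartel is as follows.

| Equilibrium | Loss |
|---|---|
| That of [9] | a positive constant |
| Best one triggered by a forbidden price jump | of exact order $\sigma^{4/3}$ |
| Best one when all outputs are observed | $(1+o(1))\,rx^2\sigma^2$ |

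The last lower bound holds whatever threats are used, and the loss is positive for every admissible $\sigma>0$. We do not determine whether more elaborate uses of the price alone can beat $\sigma^{4/3}$.

Earlier results mostly rule out such behavior. Lacker [11] proves that closed-loop $\varepsilon_n$-Nash equilibria converge to weak mean field equilibria, and to the unique equilibrium under monotonicity and convexity conditions. He assumes a finite horizon, additive noise, compact actions and bounded coefficients; see [12] for common noise. Our game is monotone, but its actions and rewards are unbounded. The counterexamples of Cardaliaguet and Rainer [2] and of Tangpi and Zhang [16] use long-run average payoffs, whereas our discount rate is fixed and arbitrary. For repeated games, Green [6] and Fudenberg, Levine and Pesendorfer [5] give conditions under which many players cannot collude. Sugaya and Wolitzky [15] obtain a folk theorem under random auditing when the players are patient enough, and in [14] they bound incentives in terms of payoff variance. We have not found either of the two loss rates in this literature.

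Several ingredients are borrowed. Heavy penalties on events that are rare under obedience go back to Mirrlees [13]. The lifetime budget that attains the rate $\sigma^2$ is a relative of the quotas of Jackson and Sonnenschein [8] and Frankel [4]. The averaging over deviators in Lemma 5.2 follows the idea in [5, 11] that few players can be influential. The restart in Lemma 5.3 is a one-step form of the concatenation of Brunick and Shreve [1]. The size of $\varepsilon_n$ for mean field strategies is a separate question, for which see [7].

Section 2 sets up the game. Section 3 solves the mean field game under an output rule, and Section 4 enforces the rule among $n$ firms. Section 5 proves the bounds on profit.

## 2 Problem Formulation

For processes $f,g$ write
$$\langle f,g\rangle=\mathbb E\int_0^\infty e^{-\rho t}f_tg_t\,dt,\qquad \|f\|^2=\langle f,f\rangle .$$
A bar denotes the average over firms. We work on filtered spaces on which the $W^i$ and $N^i$ are independent Brownian motions and Poisson processes of intensity $\lambda$, relative to the filtration. A *control* is a progressively measurable $u$ with $\|u\|<\infty$. Unlike [9], we do not ask for right-continuous paths. The reward of firm $i$ is
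$$R_i=\langle P,X^i\rangle-r\|u^i\|^2 .$$
This is the reward in [9] divided by the constant margin $1-c$ used there, with $r$ renamed. We assume throughout:

**(A1)** The parameters $\mu,\sigma,\alpha,\beta,\gamma,\lambda,r,\rho$ are positive and common to all firms, $\sigma^2<2\mu$, and $\kappa:=1-\lambda\gamma>0$. The initial values $X^i_0=x_0>0$ and $P_0=p_0$ are deterministic.

A *strategy* of firm $j$ is a nonanticipative Borel function $\phi^j(t,W^j,P,X^1,\dots,X^n)$. An *outcome* of a profile of strategies is a solution of (1.1)–(1.2), on some filtered space, with controls $u^j=\phi^j$ for all $j$. A *deviation* of firm $i$ is defined in the same way, except that $u^i$ may be any control.

**Definition 2.1.** A profile, together with an outcome, is an *$\varepsilon$-Nash equilibrium* if no deviation of any firm $i$ gives it more than $R_i+\varepsilon$. An *equilibrium sequence* consists of $\varepsilon_n$-Nash equilibria of the $n$-firm games, for all large $n$, with $\varepsilon_n\to0$.

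Our constructions thus resist fully informed deviators. The deviations in our lower bounds need only the deviator's own information and a private randomization.

**Definition 2.2.** An *audit profile* is given by controls $u^i$, each adapted to its own $W^i$, and a Borel set $F\subset[0,\infty)\times(\mathbb R\setminus\{0\})$ that their outputs avoid:
$$\mathbb P\big((t,X^i_t)\in F\big)=0\quad\text{for all } i \text{ and almost all } t .$$
Firm $i$ plays $u^i$ until the first price jump with $(t,n\Delta P_t/(\alpha\gamma))\in F$. Play after that jump is unrestricted.

Put $m^0_t=\beta+(p_0-\beta)e^{-\alpha t}$, and define the bounded operators
$$(\Lambda f)_t=\int_0^te^{-\mu(t-s)}f_s\,ds,\qquad (Gf)_t=\alpha\kappa\int_0^te^{-\alpha(t-s)}f_s\,ds .$$
Below, $c,C>0$ are constants that do not depend on $n$ or $\sigma$.

**Lemma 2.3.**

(i) The output of a control satisfies $\|X\|\le C(1+\|u\|)$ and $\mathbb E\sup_{t\le T}X_t^2\le C_T(1+\|u\|^2)$. The map $u\mapsto X$ is affine, and its linear part obeys these bounds without the $1$.

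(ii) For any $n$ controls,
$$\bar X=x_0e^{-\mu t}+\Lambda\bar u+\mathcal E,\qquad P=m^0-G\bar X+\mathcal E',$$
where $\mathcal E,\mathcal E'$ are centered and $\|\mathcal E\|^2+\|\mathcal E'\|^2\le Cn^{-2}\sum_j(1+\|u^j\|^2)$.

(iii) $\langle Gf,f\rangle\ge0$ whenever $\|f\|<\infty$.

*Proof.* Since $\sigma^2<2\mu$, we have $\frac{d}{dt}\mathbb EX_t^2\le2\mathbb E[X_tu_t]$. Integrating against $e^{-\rho t}$ gives the first bound. Doob's and Gronwall's inequalities give the second. In (ii), the remainders are
$$\mathcal E_t=\frac\sigma n\sum_j\int_0^te^{-\mu(t-s)}X^j_s\,dW^j_s,\qquad \mathcal E'_t=\frac{\alpha\gamma}n\sum_j\int_0^te^{-\alpha(t-s)}X^j_s\,(dN^j_s-\lambda\,ds),$$
and Itô's isometry applies. For (iii), $y=Gf$ solves $y'+\alpha y=\alpha\kappa f$ with $y_0=0$. Hence $\alpha\kappa\langle y,f\rangle=(\alpha+\rho/2)\|y\|^2$. ∎

## 3 The Mean Field Game Problem under a Rule

### 3.1 Feasible controls for the representative firm

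A firm that takes a deterministic price $m$ with $\|m\|<\infty$ as given earns
$$J_m(u):=\langle m,X\rangle-r\|u\|^2\le C_m-\tfrac r2\|u\|^2. \tag{3.1}$$
We impose on it one of two rules.

* **Band:** $z_te^{-\eta}\le X_t\le z_te^{\eta}$ for all $t$. Here $\eta\in(0,1]$, and $z$ is positive, $C^1$ and eventually constant, with $z_0=x_0$.
* **Budget:** $\int_0^te^{-\rho s}X_s\,ds\le x_0/\rho$ for all $t$.

Let $\mathcal C$ be the set of controls, adapted to the firm's Brownian motion $W$, that obey the rule almost surely. It is closed and convex by Lemma 2.3(i). We use the budget only for the small $\sigma$ covered by the next lemma.

**Lemma 3.1.**

(i) For the band, some $\hat u\in\mathcal C$ satisfies $\|\hat u-z'-\mu z\|\le C_z(\eta+\sigma^2/\eta)$.

(ii) For the budget and small $\sigma$, some $\hat u\in\mathcal C$ satisfies $\langle1,\hat X\rangle=x_0/\rho$ and $\|\hat u-\mu x_0+\rho\sigma x_0W\|\le C\sigma^2$.

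*Proof.* (i) Let $f(\theta)=4\theta/(1-\theta^2)$ and $\nu=\sigma/\eta$, and solve
$$d\Theta=-\nu^2f(\Theta)\,dt+\nu\,dW,\qquad\Theta_0=0 .$$
The function $U(\theta)=(1-\theta^2)^{-2}$ satisfies
$$\tfrac12U''-fU'=(2-6\theta^2)(1-\theta^2)^{-4}\le C-U .$$
Hence $\Theta$ never leaves $(-1,1)$, and $\sup_t\mathbb Ef(\Theta_t)^2\le16\sup_t\mathbb EU(\Theta_t)\le C$ for every $\nu$. The process $\hat X=ze^{\eta\Theta}$ lies in the band. By Itô's formula it is the output of
$$\hat u=\hat X\Big(\mu+\frac{z'}z+\frac{\sigma^2}2-\frac{\sigma^2}\eta f(\Theta)\Big),$$
and the bound follows.

(ii) Let $dS=\mu(1-S)\,dt+\sigma S\,dW$ with $S_0=1$, so that $S>0$. Put $A_t=\rho\int_0^t(1-S_s)\,ds$. Then $\hat X=x_0Se^A$ is the output of
$$\hat u=x_0e^A\big(\mu+\rho S(1-S)\big),$$
and it obeys the budget because
$$\int_0^te^{-\rho s}\hat X_s\,ds=\frac{x_0}\rho\big(1-e^{A_t-\rho t}\big). \tag{3.2}$$

Fix an even $q$ and let $\sigma$ be small. Itô's formula for $(S-1)^q$ gives $\sup_t\|S_t-1\|_{L^q}\le C_q\sigma$, and so $\|A_t\|_{L^q}\le C_q\sigma t$. Since $1-S\le(1-S)/S$, the equation for $\log S$ gives
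$$\frac\mu\rho A_t\le\log S_t-\sigma W_t+\frac{\sigma^2t}2 .$$
Therefore $\mathbb Ee^{qA_t}\le C_qe^{C_q\sigma^2t}$. With (3.2), this proves $\langle1,\hat X\rangle=x_0/\rho$.

The equation for $S$ reads $\mu A_t+\rho(1-S_t)=-\rho\sigma\int_0^tS\,dW$. Consequently
$$\frac{\hat u_t}{x_0}-\mu+\rho\sigma W_t=\rho\sigma\int_0^t(1-S)\,dW+\mu(e^{A_t}-1-A_t)+\rho(1-S_t)(S_te^{A_t}-1).$$
The last two terms are bounded by $C(1+e^{A_t})(A_t^2+(S_t-1)^2)$. The right side thus has $L^2(\mathbb P)$ norm at most $C\sigma^2(1+t^2)e^{C\sigma^2t}$. Squaring and integrating against $e^{-\rho t}$ proves the claim. ∎

### 3.2 The fixed point problem

**Proposition 3.2.** For either rule there is $u^*\in\mathcal C$, with output $X^*$, that maximizes $J_m$ over $\mathcal C$ at the price $m=m^0-G\,\mathbb EX^*$.

*Proof.* We have $\mathbb EX=x_0e^{-\mu t}+\Lambda\mathbb Eu$. Set
$$\mathcal B(u,v)=2r\langle u,v\rangle+\langle G\Lambda\mathbb Eu,\Lambda\mathbb Ev\rangle .$$
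By concavity of $J_m$, the requirement is that
$$\mathcal B(u^*,v-u^*)\ge\big\langle m^0-G(x_0e^{-\mu t}),\,\Lambda\mathbb E(v-u^*)\big\rangle\quad\text{for all } v\in\mathcal C .$$
The form $\mathcal B$ is bounded, and it is coercive by Lemma 2.3(iii). By Stampacchia's theorem [10, Theorem II.2.1], such an inequality has a unique solution on any nonempty closed convex subset of a Hilbert space. ∎

## 4 Approximating Nash Equilibria Enforced by Audits

**Theorem 4.1.** Assume (A1), and let $z\ge0$ be deterministic with $\|z\|<\infty$. There is an equilibrium sequence of audit profiles such that
$$\max_i\|X^i-z\|\to0,\qquad\|P-(m^0-Gz)\|\to0 .$$
Each firm uses only its own Brownian motion and the jumps of the price.

The theorem says nothing about profits, which are the subject of Section 5. Its proof needs two auxiliary results, which cover both rules. Fix a rule and take $(u^*,m)$ from Proposition 3.2. For $k\ge1$, define the *alarm time* $\tau_k$ of a firm with output $X$ and loss process $N$ as follows.

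* For the band, it is the first jump of $N$ at which $X$ is outside the band and $|X|\ge1/k$.
* For the budget, it is the first $t$ with $\int_0^te^{-\rho s}X_s\,ds\ge x_0/\rho+1/k$ and $X_t\ge1/k$.

**Lemma 4.2.** Let $u_k$ be controls, on arbitrary spaces, with $\sup_k\|u_k\|<\infty$. Suppose that the alarm time $\tau_k$ of $u_k$ satisfies $\mathbb Ee^{-\rho\tau_k}\to0$. Then $\limsup_kJ_m(u_k)\le J_m(u^*)$.

*Proof.* Measure the violation at time $t$ by $\Gamma_t(X)$. This is the distance from $X_t$ to the band, or $(\int_0^te^{-\rho s}X_s\,ds-x_0/\rho)^+$ for the budget. In both cases $\Gamma_t$ is convex and Lipschitz on $C[0,t]$. Let $X_k$ be the output of $u_k$. We claim that $\mathbb E\Gamma_t(X_k)\to0$ for every $t$. By Lemma 2.3(i), convergence in probability suffices.

For the budget, $\Gamma_t(X_k)\le(1+t)/k$ on $\{\tau_k>t\}$, which proves the claim.

For the band, let $T_k$ be the time in $[0,t]$ that $X_k$ spends outside the band with $|X_k|\ge1/k$. Compensating $N$ gives
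$$\lambda\,\mathbb E[T_k;\tau_k>t]\le\mathbb P(\tau_k\le t)\to0,$$
so $T_k\to0$ in probability. The laws of the $X_k$ are tight on $C[0,t]$, because the drifts and the suprema of the diffusion coefficients are bounded in $L^2$. By Skorokhod's representation and Fatou's lemma, a limit path is, at almost every time, either in the band or at zero. It is continuous and starts in the band, which is bounded away from zero. So it never leaves the band, and the claim follows.

Now replace $u_k$ by $\mathbb E[u_k\mid W]$, which is adapted to $W$. Since
$$X_t=\Phi_t\Big(x_0+\int_0^t\Phi_s^{-1}u_s\,ds\Big),\qquad\Phi_t=e^{\sigma W_t-(\mu+\sigma^2/2)t},$$
the output becomes $\mathbb E[X_k\mid W]$. By Jensen's inequality, $J_m$ does not decrease, while $\|u_k\|$ and $\mathbb E\Gamma_t$ do not increase. The new controls can all be placed on Wiener space. Take a weak limit along a subsequence that attains the upper limit of $J_m$. The functionals $\mathbb E\Gamma_t$ and $-J_m$ are convex and continuous, hence weakly lower semicontinuous. The limit therefore lies in $\mathcal C$, and its value is at least $\limsup_kJ_m(u_k)$. ∎

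**Proposition 4.3.** For either rule there is an equilibrium sequence in whose outcomes each firm $i$ plays $u^*(W^i)$, with $\|P-m\|\to0$ and $R_i\to J_m(u^*)$. For the band, it consists of audit profiles that use only a firm's own noise and the price jumps.

*Proof.* The threat is a price pulse too brief for the deviator to exploit. Fix $k$. Take a smooth $\varphi\le0$ with compact support in $(0,\delta)$, and put
$$\psi(t)=\int_t^\infty e^{-(\mu+\rho)(s-t)}\varphi(s)\,ds,\qquad t\ge0 .$$
Scale $\varphi$ so that $\psi(0)=-k^2$. Then $|\psi|\le k^2e^{(\mu+\rho)\delta}1_{[0,\delta]}$, so we can choose $\delta$ with $\|\psi\|\le1/k$. The function
$$v=-\frac1{\alpha\kappa}(\partial_t+\mu)(\partial_t+\alpha)\varphi$$
satisfies $-G\Lambda v=\varphi$. Extend $\varphi,\psi,v$ by zero to negative times.

Let $\tau$ be the first alarm time $\tau_k$ of any firm, and let $\iota$ be the sign of the output that raises the alarm. Firm $j$ plays
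$$u^j_t=u^*_t(W^j)+\iota\,v(t-\tau).$$
No two $N^j$ jump together. For the band, $\tau$ and $\iota$ can therefore be read from the price jumps, and this is an audit profile. If nobody deviates, then $\tau=\infty$. Lemma 2.3 and the independence of the $u^*(W^j)$ then give $\|P-m\|\to0$ and $R_i\to J_m(u^*)$.

Suppose that firm $i$ deviates to a control $u$ with output $X$. The others obey the rule until $\tau$, so $\tau$ is the alarm time of firm $i$. The same estimates give
$$\|P-m-\iota\,\varphi(\cdot-\tau)\|\le C_kn^{-1/2}(1+\|u\|),$$
where $C_k$ may also depend on the rule and on $\sigma$. Since $\psi'=(\mu+\rho)\psi-\varphi$, Itô's formula for $e^{-\rho t}\psi(t-\tau)X_t$ on $[\tau,\tau+\delta]$ yields
$$\langle\iota\,\varphi(\cdot-\tau),X\rangle=-k^2\,\mathbb E\big[e^{-\rho\tau}|X_\tau|;\tau<\infty\big]+\langle\iota\,\psi(\cdot-\tau),u\rangle\le-k\,\mathbb Ee^{-\rho\tau}+\frac{\|u\|}k .$$
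The deviator therefore earns at most
$$J_m(u)-k\,\mathbb Ee^{-\rho\tau}+\big(k^{-1}+C_kn^{-1/2}\big)(1+\|u\|)^2. \tag{4.1}$$

Let $k=k_n\to\infty$ so slowly that $C_{k_n}n^{-1/2}\to0$. Suppose that along a subsequence some deviations earn at least $J_m(u^*)+\varepsilon$, with $\varepsilon>0$ fixed. By (3.1) and (4.1), their norms are bounded and $\mathbb Ee^{-\rho\tau}=O(1/k_n)$. Lemma 4.2 and (4.1) then give a contradiction. ∎

*Proof of Theorem 4.1.* Choose band centers $z^j$ with $\|z^j-z\|\to0$, and widths $\eta_j\to0$. In the $j$-th band, $\|X^i-z^j\|\le2\eta_j\|z^j\|$. Apply Proposition 4.3 to each band. Let $j=j_n\to\infty$ so slowly that both the Nash error and $\|\mathcal E'\|$ tend to zero. The claim about the price follows from Lemma 2.3(ii). ∎

## 5 The Least Loss Relative to the Cartel

Define
$$x=\frac{\beta}{\kappa+\frac{\alpha\kappa}{\alpha+\rho}+2r\mu(\mu+\rho)},\quad p=\beta-\kappa x,\quad w=\frac{\alpha\kappa x}{\alpha+\rho},\quad V=\frac{px-r\mu^2x^2}\rho .$$
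None of these depends on $\sigma$, and $p-w=2r\mu(\mu+\rho)x$. The constant $w$ is the damage that a unit of output does to the industry's revenue. In this section we also assume:

**(A2)** $x_0=x$ and $p_0=p$.

For a control $u$ write $a=u-\mu x$ and $Y=X-x$. Then $dY=(a-\mu Y)\,dt+\sigma X\,dW$ and $Y_0=0$, which gives
$$\|Y\|^2+\mathbb E\sup_{t\le1}Y_t^2\le C(\|a\|^2+\sigma^2) \tag{5.1}$$
and $(\mu+\rho)\langle1,Y\rangle=\langle1,a\rangle$. Expanding the square in the reward, we find
$$J_m(u)=V+w\langle1,Y\rangle-r\|a\|^2+\langle m-p,X\rangle. \tag{5.2}$$
The same formula holds for $R_i$, with $P$ in place of $m$.

Note that $m^0-Gx=p$ and $\langle Gf,x\rangle=w\langle1,f\rangle$. Put $D_n^2=\frac1n\sum_i\|a^i\|^2$. Averaging (5.2) over the firms and using Lemma 2.3, we obtain
$$V-\bar R=rD_n^2+\langle G\bar Y,\bar Y\rangle-\langle\mathcal E',\bar X\rangle\ge rD_n^2-Cn^{-1/2}(1+D_n^2), \tag{5.3}$$
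$$\|P-p\|\le C(D_n+n^{-1/2}). \tag{5.4}$$
The controls $u^i\equiv\mu x$ give $\bar R\to V$. So $V$ is the limiting profit per firm of an optimal cartel, and $(x,p)$ is its steady state.

The *loss* of an equilibrium sequence is $\liminf_n(V-\bar R)$. Let $\mathcal L(\sigma)$ be the infimum of the losses of all equilibrium sequences. Let $\mathcal L_{\rm aud}(\sigma)$ be the infimum over sequences of audit profiles.

**Theorem 5.1.** Assume (A1) and (A2). Then $\mathcal L(\sigma)>0$ for every $\sigma\in(0,\sqrt{2\mu})$. For all sufficiently small $\sigma$,
$$rx^2\sigma^2-C\sigma^3\log(1/\sigma)\le\mathcal L(\sigma)\le rx^2\sigma^2+C\sigma^3, \tag{5.5}$$
$$c\,\sigma^{4/3}\le\mathcal L_{\rm aud}(\sigma)\le C\sigma^{4/3}. \tag{5.6}$$

**Remark.** The equilibrium control of [9] is deterministic and does not depend on $\sigma$. It differs from $\mu x$, because the best reply to the constant price $p$ is $p/(2r(\mu+\rho))>\mu x$. By (5.3), its loss is a positive constant. For small $\sigma$, the symmetric equilibria constructed below therefore give every firm strictly more.

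The lower bounds rest on two lemmas. In both, a firm reweights its own noise by a bounded density. Events of probability zero keep probability zero, so no threat held in reserve can deter such a deviation.

**Lemma 5.2.** Suppose that $D_n\to D\le1$ along a subsequence of an equilibrium sequence. Let $M\ge1$ and $0<\delta\le1/(2M)$. Let $T$ be the exit time of a Brownian motion $W$ from $(-M,M)$, and let $X^c$ be the output of the control $\mu x$ driven by $W$. Then
$$\sigma\rho\,\langle1_{[0,T]},X^c\rangle-D\le C\big(MD(D+\sigma)+\delta\sigma^2\big).$$

*Proof.* Fix a firm and drop its index. Put $\chi=1_{[0,T]}$, $\xi_t=W_{t\wedge T}$ and $L=1+\delta\xi\in[\frac12,\frac32]$.

Under the measure $L_\infty\mathbb P$, the process $W-\int\delta\chi/L\,dt$ is a Brownian motion. The other noises remain Brownian motions and Poisson processes, and the other firms still follow their strategies. Hence the same processes form a deviation of our firm, with control $u+\sigma\delta\chi X/L$. By (5.2), its gain divided by $\delta$ is
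$$\langle\xi,\,wY+(P-p)X-ra^2\rangle-2r\sigma\langle\chi,Xa\rangle-r\sigma^2\delta\langle\chi/L,X^2\rangle .$$
This is at most $\varepsilon_n/\delta$. Since $|\xi|\le M$, it follows that
$$w\langle\xi,Y\rangle+x\langle\xi,P-p\rangle\le\frac{\varepsilon_n}\delta+M\|P-p\|\,\|Y\|+rM\|a\|^2+2r\sigma\|X\|\,\|a\|+2r\sigma^2\delta\|X\|^2. \tag{5.7}$$

Itô's formula for $\xi Y$ gives $(\mu+\rho)\langle\xi,Y\rangle=\langle\xi,a\rangle+\sigma\langle\chi,X\rangle$. We have $\|\xi\|\le\|W\|=1/\rho$ and $\|X-X^c\|\le C\|a\|$. Hence
$$\rho(\mu+\rho)\langle\xi,Y\rangle\ge\sigma\rho\langle\chi,X^c\rangle-\|a\|-C\sigma\|a\| .$$
Insert this in (5.7) and average over the firms. The $\xi^i$ are independent and centered, so $\|\bar\xi\|\le1/(\rho\sqrt n)$ and $\langle\bar\xi,P-p\rangle\to0$. The claim follows from (5.1), (5.4) and the Cauchy–Schwarz inequality. ∎

An audit rule restricts only the law of the output at each single time. A deviator can then reweight a short stretch of its path and forget that it has done so. This is the source of the exponent $4/3$.

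**Lemma 5.3.** There is a constant $K$ such that the following holds for all small $\sigma$. Let $u$ be adapted to $W$, with $\|a\|^2\le\sigma^{4/3}/K$. Let $m$ be a deterministic price with $|m_t-p|\le w/2$ on $[0,1]$. Then there is a control $\tilde u$ with $\|\tilde u\|\le C$ and
$$J_m(\tilde u)\ge J_m(u)+\sigma^2,$$
such that for every $t$ the law of $\tilde X_t$ is absolutely continuous with respect to that of $X_t$.

*Proof.* Put $\Delta=K\sigma^{2/3}$, so that $\|a\|^2\le\sigma^2/\Delta$. The constants below do not depend on $K\ge1$, provided that $\sigma$ is small enough for $\Delta\le1/2$. Let $(\mathcal F_t)$ be the filtration of $W$. By (5.1), $\mathbb E\sup_{t\le1}Y_t^2\le C\sigma^2/\Delta$. Hence some interval $I=[s,s']\subset[0,1]$ of length $\Delta$ satisfies
$$\mathbb E\int_I(a_t^2+Y_t^2)\,dt\le C\sigma^2. \tag{5.8}$$
Let $\mathcal H$ be the $\sigma$-field generated by $\mathcal F_s$ and $X_{s'}$, and set
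$$Z=\int_Ie^{-\rho t}(m_t-p+w)X_t\,dt,\qquad\hat Z=\mathbb E[Z\mid\mathcal H].$$

*Step 1: $\mathbb E|Z-\hat Z|\ge c\,\sigma\Delta^{3/2}$.* While $X>0$,
$$d\log X=\sigma(dW+b\,dt),\qquad b=\frac{a-\mu Y}{\sigma X}-\frac\sigma2 .$$
By (5.8) and the bound on $\sup Y^2$, there is a constant $M$ such that, for small $\sigma$, the event
$$E_0=\Big\{\min_IX>x/2,\ \int_Ib^2\,dt<M\Big\}$$
has probability at least $3/4$.

Set $b$ to zero from the first time $t\in I$ at which $X_t\le x/2$ or $\int_s^tb^2=M$. Girsanov's theorem gives a measure $\mathbb Q$ under which $B_t=W_t-W_s+\int_s^tb$ is a Brownian motion on $I$, independent of $\mathcal F_s$. Moreover $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^M$. On $E_0$, the output coincides on $I$ with $X'=X_se^{\sigma B}$.

Under $\mathbb Q$ we can write
$$B_t=\zeta\,\frac{\sqrt{2\Delta}}\pi\sin\frac{\pi(t-s)}\Delta+B^\circ_t,$$
where $\zeta$ is standard normal and independent of $(\mathcal F_s,B^\circ)$. Condition on $(\mathcal F_s,B^\circ)$. This fixes $X'_{s'}$, and hence the value that $\hat Z$ takes on $E_0$. The values of $\zeta$ for which $\min_IX'>x/2$ form an interval. On that interval, the integral defining $Z$, evaluated at $X'$, has $\zeta$-derivative at least $c\,\sigma\Delta^{3/2}$. Since $\zeta$ has a bounded density,
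$$\mathbb Q\big(E_0,\ |Z-\hat Z|\le\theta\sigma\Delta^{3/2}\big)\le C\theta\qquad\text{for all }\theta>0 .$$
By Cauchy–Schwarz, this event has $\mathbb P$-probability at most $(Ce^M\theta)^{1/2}$. For a small constant $\theta$ we obtain $\mathbb P(|Z-\hat Z|>\theta\sigma\Delta^{3/2})\ge1/2$, which proves Step 1.

*Step 2: reweighting on $I$.* Let $\xi=\operatorname{sgn}(Z-\hat Z)$ and $L=1+\frac14(\xi-\mathbb E[\xi\mid\mathcal H])$. Then
$$\tfrac12\le L\le\tfrac32,\qquad\mathbb E[L\mid\mathcal H]=1,\qquad\mathbb E[(L-1)Z]=\tfrac14\mathbb E|Z-\hat Z| .$$
Write $L_t=\mathbb E[L\mid\mathcal F_t]=1+\int_0^th\,dW$, where $h$ vanishes outside $I$. Under $L\mathbb P$, the process $X$ on $[0,s']$ is the output of $\tilde u_t=u_t+\sigma X_th_t/L_t$.

We have $\mathbb E[\int_t^{s'}h^2\mid\mathcal F_t]\le1/4$. Integration by parts against the running maximum of $X^2$ therefore gives
$$\mathbb E\int_IX^2h^2\,dt\le\tfrac14\mathbb E\sup_IX^2\le C .$$
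Together with (5.8), this yields
$$\mathbb E\Big[L\int_I(\tilde u_t-\mu x)^2\,dt\Big]\le C\sigma^2 .$$

*Step 3: restart.* At time $s'$ the firm draws an artificial history from the $\mathbb P$-conditional law of $W|_{[0,s']}$ given its current output $X_{s'}$. It extends this history by its true Brownian increments and plays $u$ along the resulting path.

Since $\mathbb E[L\mid\mathcal H]=1$, the reweighting has changed neither the law on $\mathcal F_s$ nor the law of $X_{s'}$. The control and the output thus have their original joint law before $s$, and again after $s'$. On $I$, the law of the output has density at most $3/2$ with respect to the original one. This proves the absolute continuity and the bound on $\|\tilde u\|$.

Only the interval $I$ contributes to the change in (5.2), so
$$J_m(\tilde u)-J_m(u)\ge\mathbb E[(L-1)Z]-C\sigma^2\ge(cK^{3/2}-C)\,\sigma^2 .$$
Choosing $K$ large completes the proof. ∎

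*Proof of Theorem 5.1.*

*Upper bounds.* For either rule, Proposition 4.3 gives an equilibrium sequence with loss $\ell=V-J_m(u^*)$. Take $\hat u$ from Lemma 3.1, and put $y=\mathbb EX^*-x$ and $\hat y=\mathbb E\hat X-x$. Since $m=p-Gy$, formula (5.2) becomes
$$J_m(u)=V+w\langle1,\mathbb EY-y\rangle-r\|a\|^2-\langle Gy,\mathbb EY\rangle .$$
In particular $\ell=r\|a^*\|^2+\langle Gy,y\rangle$, and hence $\|y\|\le C\sqrt\ell$. The inequality $J_m(u^*)\ge J_m(\hat u)$ now gives
$$\ell\le r\|\hat a\|^2+w\langle1,y-\hat y\rangle+C\sqrt\ell\,\|\hat y\|. \tag{5.9}$$

For the band, take $z\equiv x$ and $\eta=\sigma^{4/3}$. Then $|y|+|\hat y|\le C\sigma^{4/3}$ and $\|\hat a\|\le C\sigma^{2/3}$. By (5.9), $\ell\le C\sigma^{4/3}$.

For the budget, $\langle1,y\rangle\le0=\langle1,\hat y\rangle$. Lemma 3.1(ii) also gives $\|\hat y\|\le C\sigma^2$ and, as $\|W\|=1/\rho$, $\|\hat a\|\le x\sigma+C\sigma^2$. By (5.9), $\ell\le rx^2\sigma^2+C\sigma^3$.

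*Lower bounds for $\mathcal L$.* Consider any equilibrium sequence with finite loss $\ell$. By (5.3), along a subsequence $D_n\to D$ with $rD^2\le\ell$. We may assume $D\le1$.

Fix $\sigma$ and apply Lemma 5.2 with $M=1$. Since $X^c>0$, we have $\langle1_{[0,T]},X^c\rangle>0$. Taking $\delta$ small bounds $D$ below by a positive number that does not depend on the sequence. Thus $\mathcal L(\sigma)>0$.

For small $\sigma$, take $M=\log(1/\sigma)/\sqrt{2\rho}$ and $\delta=1/(2M)$. Then
$$\mathbb Ee^{-\rho T}=\frac1{\cosh(M\sqrt{2\rho})}\le2\sigma,$$
and $\|X^c-x\|\le C\sigma$ by (5.1). Hence $\rho\langle1_{[0,T]},X^c\rangle\ge x-C\sigma$. Either $D\ge x\sigma$, or Lemma 5.2 gives $D\ge x\sigma-C\sigma^2\log(1/\sigma)$. In both cases the lower bound in (5.5) follows.

*Lower bound for $\mathcal L_{\rm aud}$.* Let $\sigma$ be small, and suppose that an equilibrium sequence of audit profiles has loss below $r\sigma^{4/3}/K$. By (5.3), $D_n^2\le\sigma^{4/3}/K$ for infinitely many $n$. For each such $n$, some firm $i$ has $\|a^i\|^2\le\sigma^{4/3}/K$. The mean price $m=\mathbb EP=p-G\Lambda\mathbb E\bar a$ satisfies $|m_t-p|\le CD_n\le w/2$ on $[0,1]$.

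Let firm $i$ use the control $\tilde u$ of Lemma 5.3. Its output still avoids $F$ at almost every time. So almost surely no forbidden jump occurs, and the others keep their controls. These controls are independent, so Lemma 2.3 gives $\|P-m\|\le Cn^{-1/2}$, both with and without the deviation. Firm $i$ therefore gains at least $\sigma^2-Cn^{-1/2}$. This contradicts $\varepsilon_n\to0$ and proves (5.6). ∎
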